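# The Price of Committing to a Bundle in Service Evaluation with Shared References

Claude

*Autonomous unpublished manuscript*

**Abstract.** When service configurations are compared through proxy scores and selective human audits, one purchased reference can verify several outputs on the same case. Ao, Chen, Gao, Li and Simchi-Levi (2026) find the optimal identification cost when the configurations run on a case, called a bundle, are fixed before any output is seen. We determine how far this cost can fall when configurations may be run one at a time and cases may be revisited. With $K$ equally priced, dependent configurations, the saving can approach a factor $K$. When configurations are independent given the observed context, it is only doubly logarithmic. Let $\Lambda$ be the price of a reference divided by the least expected cost of a case. The largest saving factor is $\min\{K,\log_\varphi(\ln\Lambda/\ln\ln\ln\Lambda)\}$ up to an additive constant, where $\varphi$ is the golden ratio. With equal prices it is $(1+o(1))\log_2\ln\min\{K,\Lambda\}$. Simple cascades achieve these savings, and matching cost lower bounds hold for every policy and every finite model family satisfying the independence condition.

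## 1 Introduction

A firm that compares routing rules, prompts or language models often has only text on which to base its choice. An automated judge can score this text cheaply, but its scores may be biased, so some outputs must be verified by a person. Verification is usually the expensive step. A good evaluation plan therefore tries to get as much evidence as possible from each human review.

Ao et al. (2026) formulate this task as fixed-confidence best arm identification. The manager selects a bundle of configurations, runs them on a common case, reads their proxy scores, and decides whether to buy one reference that verifies all the outputs. For a finite family of candidate models, they prove a cost lower bound given by a linear program and design an algorithm that attains it asymptotically. They also show that two restrictions can be strictly costly: giving up shared references, and deciding on audits before reading the scores.

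Their protocol contains a third restriction. The whole bundle is chosen before any of its scores is read. A manager could instead run one configuration, drop the case if its score is uninteresting, and otherwise run another. Such a cascade searches cheaply for the rare cases on which one reference verifies many informative outputs. The lower bound of Ao et al. does not cover it. This paper asks how much can be saved by a cascade, or by any other ordering of evaluations and audits.

The answer depends on the number of configurations $K$ and on the *screening ratio* $\Lambda$, the number of minimally processed cases that cost as much as one reference. We make three contributions.

First, we find the exact worst-case saving under arbitrary dependence (Theorem 1). It can be linear in $K$, so a strong guarantee for bundles needs some structure.

Second, we find the worst-case saving for conditionally independent configurations up to an additive constant (Theorem 2). It is unbounded, so the bundle benchmark is not valid for general policies even up to a constant factor. However, it grows only as $\log_\varphi\ln\Lambda$. The extremal examples use probabilities whose exponents are Fibonacci numbers, and we prove that the same recursion limits every policy.

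Third, we treat equal evaluation prices, as in the synthetic experiments of Ao et al. The golden ratio is then replaced by $2$, and the saving is also doubly logarithmic in $K$ (Theorem 3).

## 2 Related Literature

Four lines of research bear on this question.

**Identification with proxies and audits.** The closest work is Ao et al. (2026), whose model, program and dual variables are our starting point. Ham et al. (2026) test two hypotheses using an optional AI report and an optional human label for each item. Their policies may revisit items, but there is one AI source and hence no bundle to choose. Ma et al. (2026) use a correlated proxy to reduce variance in best arm identification. We know of no earlier bound on the cost of fixing a bundle in advance.

**Controlled sensing.** Characteristic costs go back to Chernoff (1959), and Nitinawarat and Veeravalli (2015) allow unequal costs. Our Proposition 1 is a routine instance of this theory. Naghshvar and Javidi (2013) study the gain from adapting experiments across rounds. Both of our policy classes already adapt across cases, and we measure the further gain from adapting within a case.

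**Stochastic probing and costly search.** The adaptivity gap of stochastic probing is constant for submodular objectives (Gupta et al., 2017; Bradac et al., 2019) and can be polylogarithmic for maxima of additive objectives (Rubinstein and Singla, 2026). A shared reference makes outputs complements, which leads to a supermodular objective outside these classes. The resulting inspection problem is a Pandora problem with a general utility (Olszewski and Weber, 2015). Cascades are also common in model serving (Yang et al., 2025), where the aim is to answer each query cheaply.

**Related techniques.** Ghuge et al. (2021) match a budgeted adaptive policy by a larger fixed set, up to an additive error probability. Our events are too rare for such an error, so Lemma 2 rests on a multiplicative comparison. Its proof follows the path of zero outcomes in a decision tree, an idea from Gupta et al. (2017). Lemma 1 uses the first-passage argument of Hoffmann-Jørgensen (1974). Our recursion resembles the layered induction of Azar et al. (1999) for load balancing, where Vöcking (2003) showed that asymmetry leads to Fibonacci growth.

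Section 3 sets up the model. Section 4 gives the constructions and the main theorems, and Section 5 develops the bounds that match them. Section 6 concludes. All proofs are in the Electronic Companion.

## 3 Model and Setup

There are $K\ge2$ configurations. A *case* is a random vector $(Z,(G_k,Y_k)_{k\in[K]})$. Here $Z$ is an observed context, $G_k$ is the pre-audit state of configuration $k$, including its proxy score, and $Y_k\in[0,1]$ is its verified outcome. Cases are i.i.d. The best configuration maximizes $\mathbb E Y_k$.

**Assumption 1.** The true law $\nu$ belongs to a known finite family of laws with a common finite support. Each law has a unique best configuration. The set $\mathcal A$ of laws whose best configuration differs from that of $\nu$ is nonempty.

### 3.1 Sequential policies and bundle policies

A *sequential policy* performs the following operations in any adaptive order, possibly with randomization, and then recommends a configuration.

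1. Open a fresh case and observe $Z$. With probability $p\in(0,1]$, independently of everything else, the case is drawn for routine review and its reference is bought at once. At least one configuration must be run on every opened case.
2. Run configuration $k$ on an opened case, at price $c_k>0$, and observe $G_k$.
3. Buy the reference of an opened case. Every reference, routine or requested, costs $c_Y>0$.

The outcome $Y_k$ is revealed once $k$ has been run and the reference has been bought. A policy is *$\delta$-correct* if, under every candidate law, it stops almost surely and errs with probability at most $\delta$.

A *bundle policy* handles one case at a time and never returns to it. It chooses a nonempty set $B\subseteq[K]$ using only earlier cases and $Z$, runs all of $B$, and then decides whether to request the reference. Its audit probability can thus be any number in $[p,1]$. For constant $Z$, this is the protocol of Ao et al. with all nonempty bundles allowed. For general $Z$, it corresponds to their context-first extension.

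Write $c(B)=\sum_{k\in B}c_k$ and $c_{\min}=\min_kc_k$. The screening ratio is
$$
\Lambda=\frac{c_Y}{c_{\min}+p\,c_Y}.
$$
From now on we set $c_Y=1$ and put $\sigma=c_{\min}+p$. Every case has expected cost at least $\sigma$.

### 3.2 The two characteristic costs

A *plan* $\pi$ is a deterministic sequential rule for processing one case. Let $T$ be the set it runs, and let $V$ indicate that the reference is bought. Put $\operatorname{cost}(\pi)=\mathbb E_\nu[c(T)+V]$. Let $I_a(\pi)$ be the KL divergence between the laws of its record under $\nu$ and under $a\in\mathcal A$. A *bundle plan* is a plan that obeys the bundle protocol. There are finitely many plans. Consider
$$
\min_{q\ge0}\ \sum_\pi q_\pi\operatorname{cost}(\pi)
\quad\text{subject to}\quad
\sum_\pi q_\pi I_a(\pi)\ge1\quad(a\in\mathcal A).\tag{1}
$$
Let $C^\star_{\rm seq}$ be its value over all plans and $C^\star_{\rm bun}$ its value over bundle plans.

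For constant $Z$, $C^\star_{\rm bun}$ is the joint characteristic cost of Ao et al. Indeed, every audit rule with values in $[p,1]$ is a mixture of rules with values in $\{p,1\}$.

**Proposition 1.** *Under Assumption 1, the infimum of the expected cost under $\nu$ over $\delta$-correct sequential policies is $(C^\star_{\rm seq}+o(1))\ln(1/\delta)$ as $\delta\downarrow0$. The same holds for bundle policies with $C^\star_{\rm bun}$.*

We call $C^\star_{\rm bun}/C^\star_{\rm seq}$ the *gain* of an instance. It is the factor by which the best sequential policy improves on the best bundle policy at high confidence.

**Theorem 1.** *Fix the prices and $p$. The supremum of the gain over instances satisfying Assumption 1 is*
$$
\frac{c([K])+p}{c_{\min}+p}.
$$

For equal prices, this tends to $K$ as $p\downarrow0$. In the extremal example, one proxy score tells the manager when all the other outputs are worth producing. The next assumption excludes such effects.

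**Assumption 2.** Under every candidate law, the pairs $(G_k,Y_k)$, $k\in[K]$, are independent given $Z$.

This allows arbitrary judge bias and arbitrary dependence through the context. It holds in the reference-sharing construction of Ao et al. It also holds in their experiments with independent outcomes, when the common state is treated as the context. It can fail when an unobserved feature of the case affects several outputs.

## 4 Value of Sequential Evaluation

Under Assumption 2, one output says nothing further about another. A gain remains possible because informative outputs that happen to coincide can share a reference.

### 4.1 Two constructions

In both constructions $Z$ is constant, there are two candidate laws, and each $G_k$ is Bernoulli with mean $\tau_k$. Call $G_k=1$ a *hit*. Each verified hit supplies the same amount of information, and nothing else supplies any. The prices satisfy
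$$
c_k\ge\tau_k\sum_{j>k}\tau_j\qquad(k\in[K]).\tag{2}
$$
Thus the price of any bundle is at least its expected number of pairs of hits. Section EC.3 shows that a bundle plan then pays at least one unit per verified hit.

For the first construction, fix $m\ge2$ and $s=m^{-3}$. Let $\mathsf F_1=\mathsf F_2=1,\mathsf F_3=2,\dots$ be the Fibonacci numbers, and set
$$
\tau_k=s^{\mathsf F_k},\qquad c_k=m\,s^{\mathsf F_{k+2}}\qquad(k\le m).\tag{3}
$$
The cascade runs $m,m-1,\dots,1$, so the rarest hit is sought first. It drops the case at the first miss and buys the reference after $m$ hits.

For the second construction, put $s=1/(4m^2)$ and $t_i=s^{2^{i-1}}$. There are $m$ groups of configurations, numbered in order. Group $i$ has $n_i$ members, and
$$
n_i=(t_i/t_m)^2,\qquad \tau_k=t_i/n_i,\qquad c_k=2t_m^2\qquad(k\text{ in group }i).\tag{4}
$$
All prices are equal. The cascade runs groups $m,m-1,\dots,1$ and drops the case as soon as a group has no hit. Otherwise it buys the reference.

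For small $p$, both cascades pay about $1/m$ per verified hit.

### 4.2 The largest possible gain

Let $\Gamma(K,\Lambda)$ be the supremum of the gain over instances that satisfy Assumptions 1 and 2, have $K$ configurations, and have screening ratio at most $\Lambda$. Let $\Gamma_{\rm eq}(K,\Lambda)$ be the same supremum with $c_1=\dots=c_K$. Put
$$
\varphi=\frac{1+\sqrt5}2,\qquad
\lambda(\Lambda)=\log_\varphi\frac{\ln\Lambda}{\ln\ln\ln\Lambda}.
$$

**Theorem 2.** *There are absolute constants $\Lambda_0$ and $C_0$ such that, for all $K\ge2$ and $\Lambda\ge\Lambda_0$,*
$$
\bigl|\,\Gamma(K,\Lambda)-\min\{K,\lambda(\Lambda)\}\,\bigr|\le C_0 .
$$

**Theorem 3.** *As $\min\{K,\Lambda\}\to\infty$,*
$$
\Gamma_{\rm eq}(K,\Lambda)=(1+o(1))\log_2\ln\min\{K,\Lambda\}.
$$

By Theorem 2, the least screening ratio that permits a large gain $\alpha$ is $\alpha^{\Theta(\varphi^\alpha)}$. Together with Proposition 1, it also gives a cost lower bound. Every $\delta$-correct sequential policy on such an instance satisfies
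$$
\mathbb E_\nu[\text{cost}]\ \ge\ \frac{C^\star_{\rm bun}-o(1)}{\min\{K,\lambda(\Lambda)\}+C_0}\,\ln\frac1\delta .
$$
The denominator does not depend on the number of candidate laws or on the state spaces. Since the screening ratio is at most $1/p$, a fixed audit floor bounds the gain by a constant for all $K$ and all prices. Theorem 1 shows that this fails without independence.

## 5 Bounds on Adaptive Inspection

We reduce the upper bounds on the gain to inequalities for sums of independent variables.

### 5.1 Reduction through the dual program

A *system* is a finite set of items. Item $k$ has a price $b_k>0$, a finitely valued observation $\omega_k$, and a value $X_k\in[0,1]$ determined by $\omega_k$. The observations are independent. Write
$$
S_B=\sum_{k\in B}X_k,\qquad b(B)=\sum_{k\in B}b_k,\qquad f(B)=\mathbb E(S_B-1)_+ .
$$
The system is *no-profit* if $f(B)\le b(B)$ for every $B$. This means that no fixed set is worth inspecting when its value can be collected for a fee of one. Every subsystem inherits the property.

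A *selection* inspects distinct items one at a time, adaptively and possibly with randomization. We write $T$ for the inspected set. The event $\{k\in T\}$ is independent of $\omega_k$.

**Proposition 2.** *Consider an instance satisfying Assumptions 1 and 2, and let $A,r,M\ge0$. Suppose that*
$$
\mathbb E(S_T-r)_+\le A\,\mathbb E b(T)+M\sigma
$$
*for every selection in every no-profit system on a subset of $[K]$ with prices $b_k=2c_k$. Then the gain is at most $\max\{2A+1,r+1\}+M+3$.*

In the proof, $X_k$ is the truncated information in verifying output $k$, weighted by the dual variables of the bundle program.

### 5.2 A Fibonacci recursion

Define
$$
U(A,r)=\sup\bigl\{\mathbb E(S_T-r)_+-A\,\mathbb E b(T)\bigr\},
$$
where the supremum is over all no-profit systems and all selections. This function is nonnegative and nonincreasing in both arguments.

**Lemma 1.** *Consider a no-profit system, an integer $j\ge1$, and $A\ge2$.*

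*(a) Every set $B$ satisfies $\mathbb E(S_B-(3j-2))_+\le b(B)^j$.*

*(b) The set $L=\{k:\mathbb EX_k>Ab_k\}$ satisfies $b(L)\le1/(A-1)$ and $\mathbb ES_L\le2$. Every selection satisfies $\mathbb ES_{T\setminus L}\le A\,\mathbb Eb(T)$.*

*Consequently $U(A,3j-2)\le(A-1)^{-j}$.*

This gives exponential decay in $r$. To improve it, we show that adaptivity is of little help in passing a level just above one on a small budget.

**Lemma 2.** *Suppose that a selection in a no-profit system satisfies $b(T)\le\bar b$ on every path. For every $\gamma\in(0,1]$ and every integer $n\ge1$,*
$$
\mathbb P(S_T\ge1+\gamma)\le\frac{16n^3\bar b}{\gamma}+4e^{-n\gamma^2/32}.
$$

An optimal selection that is far from its target has little to win, so it spends little. Lemma 2 then limits its chance of making progress.

**Lemma 3.** *Let $A\ge2$, $r\ge1$, $w\ge1$ and $\gamma\in(0,1]$. If $U(A,r)\le e^{-w}$, then*
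$$
U(A+\gamma,\,r+1+\gamma)\le e^{16}w^4\gamma^{-8}\,e^{-w}\,U(A,r-1).
$$

Apart from lower-order factors, the bound at level $r+1$ is the product of the bounds at levels $r$ and $r-1$. This is the source of the golden ratio.

**Proposition 3.** *For every $A\ge3$ and every integer $i\ge0$,*
$$
U(A+1,\,731+i)\le A^{-\varphi^i}.
$$

### 5.3 Equal prices

With equal prices, a few exceptional items can be set aside at negligible cost. Any remaining source of large values can then be split into independent parts, whose coincidences are limited by the no-profit condition. This gives faster decay.

**Proposition 4.** *For every $\varepsilon>0$ there is $\ell_0$ with the following property. If $\ell\ge\ell_0$ and all items of a no-profit system have the same price $b\le e^{-\ell}$, then every selection satisfies*
$$
\mathbb E\bigl(S_T-(1+\varepsilon)\log_2\ell\bigr)_+\le8\,\mathbb Eb(T)+7e^{-\ell}.
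$$

## 6 Conclusions and Discussion

We have determined the worst-case cost of choosing a bundle before reading its proxy scores. Two practical points follow.

The first concerns dependence. Large savings from a cascade require either dependence between configurations beyond the observed context or an extremely large screening ratio. A manager who is considering a cascade should therefore first check whether the outputs are dependent given the context.

The second concerns routine review. The audit floor puts a minimum charge on every case and so limits the search for rare coincidences. Under independence, this alone bounds the loss from using bundles.

The results have limits. They concern the leading cost as $\delta\downarrow0$ for a correctly specified finite family. Our proof gives $C_0=738$, which is not optimized, so Theorem 2 describes growth and is not a numerical guarantee at ordinary prices. For equal prices we identify only the leading term.

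# Electronic Companion

## EC.1 Proofs of the Results in Section 3

### EC.1.1 Proof of Proposition 1

*Lower bound.* Take a $\delta$-correct policy with finite expected cost under $\nu$, where $\delta<1/2$. It opens finitely many cases in expectation. The log likelihood ratio of its final record against $a\in\mathcal A$ is a sum over opened cases. The term for a case is the log ratio of the marginal probabilities of its revealed coordinates, which is uniformly bounded.

Condition on the policy's random seed and on all data and routine-review draws of the cases other than the $i$th. This determines whether case $i$ is opened. If it is, the policy processes it by some plan $\pi_i$, which is a bundle plan if the policy is a bundle policy.

Put $q_\pi=\sum_i\mathbb P_\nu(\text{case }i\text{ is opened},\ \pi_i=\pi)$. The expected cost is $\sum_\pi q_\pi\operatorname{cost}(\pi)$, and the KL divergence of the record is $\sum_\pi q_\pi I_a(\pi)$. By data processing, the latter is at least $\operatorname{kl}(1-\delta,\delta)\sim\ln(1/\delta)$. Hence $q/\operatorname{kl}(1-\delta,\delta)$ is feasible in (1).

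*Upper bound.* Let $q$ solve (1), and fix $\varepsilon>0$. Apply each plan $\pi$ to $\lceil(1+\varepsilon)q_\pi\ln(2/\delta)\rceil$ fresh cases. If the likelihood ratio of $\nu$ to every $a\in\mathcal A$ is at least $2/\delta$, recommend the best configuration of $\nu$. Under any $a\in\mathcal A$, this has probability at most $\delta/2$ by Markov's inequality.

Otherwise, run and verify all configurations on $O(\ln(1/\delta))$ fresh cases and recommend the empirical best. By Hoeffding's inequality, a suitable constant makes this step err with probability at most $\delta/2$ under every candidate law.

Under $\nu$, the law of large numbers shows that the second step is needed with probability $o(1)$. Letting $\varepsilon\downarrow0$ completes the proof for either class. ∎

### EC.1.2 Proof of Theorem 1

Take any plan. No outcome is seen before the reference is bought. Hence, outside routine review, the purchase decision is a function of $(Z,G_1,\dots,G_K)$. The bundle plan that runs $[K]$ and uses this function has the same $V$, and its record determines the original record. It therefore has at least as much information against every alternative. The ratio of the two costs is at most
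$$
\frac{c([K])+\mathbb EV}{c_{\min}+\mathbb EV}\le\frac{c([K])+p}{c_{\min}+p}.
$$

For the converse, let configuration 1 be cheapest and let $0<t<1/4$. Let $G_1$ be Bernoulli$(t)$, with $Z$ and the other states constant. Under two laws, indexed by $\pm$, give the signs $y_k=2Y_k-1$ the conditional probabilities
$$
2^{-K}\Bigl[1\pm\Bigl(\tfrac12G_1\prod_ky_k+t(y_1-y_2)\Bigr)\Bigr].
$$
Configuration 1 is best under $+$, and configuration 2 under $-$.

As $t\downarrow0$, the full outcome vector given $G_1=1$ has divergence $h_0+o(1)$, where $h_0=\frac12\ln3$. The full vector given $G_1=0$, and every proper subvector, has divergence $O(t^2)$. Hence
$$
C^\star_{\rm bun}\ge(1-o(1))\frac{c([K])+p}{th_0}.
$$
Now run configuration 1, and run the others and buy the reference when $G_1=1$. This plan costs $\sigma+O(t)$ and has information at least $(1-o(1))th_0$. The gain therefore approaches the stated value. ∎

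## EC.2 Proofs of the Results in Section 5

### EC.2.1 Proof of Proposition 2

By linear programming duality, there is $\eta\ge0$ with $\sum_a\eta_a=C^\star_{\rm bun}$ and
$$
I_\eta(\pi):=\sum_a\eta_aI_a(\pi)\le\operatorname{cost}(\pi)\quad\text{for every bundle plan.}\tag{EC.1}
$$
It suffices to prove $I_\eta(\pi)\le\alpha\operatorname{cost}(\pi)$ for every plan, where $\alpha$ is the claimed bound. Indeed, an optimal sequential allocation $q$ then gives $\sum_a\eta_a\le\sum_\pi q_\pi I_\eta(\pi)\le\alpha C^\star_{\rm seq}$. All expectations below are under $\nu$.

*Step 1: the information in a plan.* Define three $\eta$-weighted sums of KL divergences. Let $d_0$ be the sum for the law of $Z$, let $d_k(Z)$ be the sum for $G_k$ given $Z$, and let $W_k=W_k(Z,G_k)$ be the sum for $Y_k$ given $(Z,G_k)$.

By Assumption 2, the log likelihood ratio of a record splits into the corresponding terms. The event $\{k\in T\}$ is determined without $(G_k,Y_k)$, and the event $\{k\in T,V=1\}$ is determined without $Y_k$. Hence, with $W_T=\sum_{k\in T}W_k$,
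$$
I_\eta(\pi)=d_0+\mathbb E\Bigl[\sum_{k\in T}d_k(Z)+VW_T\Bigr].\tag{EC.2}
$$
Put $X_k=\min\{W_k,1\}$, and define
$$
e_z(B)=\sum_{k\in B}\bigl(d_k(z)+\mathbb E[(W_k-1)_+\mid Z=z]\bigr),\qquad
f_z(B)=\mathbb E[(S_B-1)_+\mid Z=z],
$$
$$
\kappa(z)=\max_{B\subseteq[K]}\{e_z(B)+f_z(B)-c(B)\}\ge0 .
$$

*Step 2: a consequence of dual feasibility.* Consider the following bundle plan. In context $z$, it runs a maximizing set $B$, or the cheapest configuration if that set is empty. It requests the reference when $W_B>1$. Then
$$
V(W_B-1)\ge(W_B-1)_+-\mathbf 1\{\text{routine review}\}.
$$
Also $(W_B-1)_+=\sum_{k\in B}(W_k-1)_++(S_B-1)_+$. So (EC.1) and (EC.2) give
$$
d_0+\mathbb E\kappa(Z)\le c_{\min}+p=\sigma.\tag{EC.3}
$$

*Step 3: a no-profit system.* Fix $z$, and let $B_0$ maximize $f_z(B)-2c(B)$. Then $2c(B_0)\le f_z(B_0)\le c(B_0)+\kappa(z)$, so $f_z(B_0)\le2\kappa(z)$.

The function $(x-1)_+$ is superadditive on $[0,\infty)$. For $B$ disjoint from $B_0$, it follows that
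$$
f_z(B)\le f_z(B\cup B_0)-f_z(B_0)\le2c(B).
$$
Thus, given $Z=z$, the items outside $B_0$ form a no-profit system with $\omega_k=(G_k,Y_k)$ and $b_k=2c_k$. Any plan induces a randomized selection $T\setminus B_0$ in this system. Since $(S_T-r-1)_+\le(S_{B_0}-1)_++(S_{T\setminus B_0}-r)_+$, averaging over $z$ gives
$$
\mathbb E(S_T-r-1)_+\le2\mathbb E\kappa(Z)+2A\,\mathbb Ec(T)+M\sigma .
$$

*Step 4: conclusion.* We have $VW_T\le\sum_{k\in T}(W_k-1)_++(r+1)V+(S_T-r-1)_+$. We also have $e_Z(T)\le c(T)+\kappa(Z)$ on every path. Therefore
$$
\begin{aligned}
I_\eta(\pi)&\le d_0+\mathbb Ee_Z(T)+(r+1)\mathbb EV+\mathbb E(S_T-r-1)_+\\
&\le d_0+3\mathbb E\kappa(Z)+M\sigma+(2A+1)\mathbb Ec(T)+(r+1)\mathbb EV.
\end{aligned}
$$
Now apply (EC.3) and $\sigma\le\operatorname{cost}(\pi)$. ∎

### EC.2.2 Proof of Lemma 1

For (a), reveal the items of $B$ in a fixed order until their sum reaches $2$. This happens with probability at most $f(B)\le b(B)$, and the sum is then below $3$. The remaining items are independent of the past and form a subset of $B$. Hence, for $r\ge1$,
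$$
\mathbb E(S_B-r-3)_+\le b(B)\,\mathbb E(S_B-r)_+ .
$$
Induction from $r=1$ proves (a).

For (b), we have $A\,b(L)\le\mathbb ES_L\le1+f(L)\le1+b(L)$, which gives the first two claims. The third follows from $\mathbb ES_{T\setminus L}=\sum_{k\notin L}\mathbb P(k\in T)\,\mathbb EX_k$.

The bound on $U$ follows from $(S_T-r)_+\le(S_L-r)_++S_{T\setminus L}$. ∎

### EC.2.3 Proof of Lemma 2

We may assume that the selection is deterministic.

*Step 1: integer values.* Given the observations, let the $N_k$ be independent Poisson variables with means $nX_k/(1+\gamma)$. Write $N_B=\sum_{k\in B}N_k$. Given the observations, $N_T$ is Poisson with mean $nS_T/(1+\gamma)$. A Poisson variable with integer mean $n$ has median $n$ (Choi, 1994). Hence
$$
\mathbb P(S_T\ge1+\gamma)\le2\,\mathbb P(N_T\ge n).\tag{EC.4}
$$

We can generate the same joint law in another order. For each $k$ and each possible value $j$ of $N_k$, independently draw $\omega_{k,j}$ from the law of $\omega_k$ given $N_k=j$. Then draw the $N_k$ independently from their marginal laws, and set $\omega_k=\omega_{k,N_k}$. Given the table $(\omega_{k,j})$, the selection is a deterministic rule that inspects the independent integers $N_k$.

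*Step 2: a fixed set.* Call a set *affordable* if its price is at most $\bar b$. We build disjoint, possibly empty blocks $D_1,\dots,D_{2n^2}$ in order. For each $l=1,\dots,n$, choose an affordable set $B$ that avoids the earlier blocks and maximizes $\mathbb P(N_B\ge l)$. Let $D_i$ be the union of these $n$ sets. Put $H=\bigcup_iD_i$, so that $b(H)\le2n^3\bar b$.

Let $\xi$ take values in $\{0,\dots,n\}$ and have tail
$$
\mathbb P(\xi\ge l)=\max\{\mathbb P(N_B\ge l):B\text{ affordable},\ B\cap H=\varnothing\}\qquad(1\le l\le n).
$$
By construction, every $N_{D_i}$ stochastically dominates $\xi$. Let $\Xi$ be a sum of $n$ independent copies of $\xi$, independent of everything else.

*Step 3: the items outside $H$.* Condition on the table and on $(N_k)_{k\in H}$. Divide the inspections outside $H$ into phases, each ending at a nonzero value or at termination.

At the start of a phase, let $B$ be the set of further items outside $H$ that would be inspected if all of them gave zero. This set is affordable, uninspected, and determined by the past. The phase collects at most $N_B$. So its yield, capped at $n$, is conditionally dominated by $\xi$.

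After $n$ phases, the selection has either ended or collected at least $n$. Thus $\min\{N_{T\setminus H},n\}$ is conditionally dominated by $\Xi$, and
$$
\mathbb P(N_T\ge n)\le\mathbb P(N_H+\Xi\ge n).\tag{EC.5}
$$

*Step 4: replacing $\Xi$ by blocks.* Let $I$ be an independent, uniformly random set of $n$ block indices. When $N_H+\Xi\ge n$, some collection of at most $n$ blocks already reaches $n$ together with $\Xi$. The set $I$ meets this collection with probability at most $n\cdot n/(2n^2)=1/2$. Hence
$$
\mathbb P(N_H+\Xi\ge n)\le2\,\mathbb P\Bigl(\sum_{i\notin I}N_{D_i}+\Xi\ge n\Bigr)\le2\,\mathbb P(N_H\ge n).\tag{EC.6}
$$
The last inequality holds because, given $I$, the sum $\sum_{i\in I}N_{D_i}$ dominates $\Xi$ and is independent of the other blocks.

*Step 5: the no-profit condition.* Markov's inequality gives
$$
\mathbb P(S_H>1+\gamma/2)\le2f(H)/\gamma\le4n^3\bar b/\gamma .
$$
Outside this event, $N_H$ is conditionally Poisson with mean at most $un$, where $u=1-\gamma/4$. By the Chernoff bound, it then reaches $n$ with probability at most $(ue^{1-u})^n\le e^{-n\gamma^2/32}$. Combining these bounds with (EC.4)–(EC.6) proves the lemma. ∎

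### EC.2.4 Proof of Lemma 3

Fix a no-profit system. Among its finitely many deterministic selections, take one that maximizes
$$
\mathbb E(S_T-r-1-\gamma)_+-(A+\gamma)\mathbb Eb(T).
$$
Call a node of its decision tree *early* if it has positive probability and the collected sum is below $1+\gamma$.

Let $T'$ be the continuation from an early node. Stopping there would give continuation value zero. So optimality and the definition of $U$ give
$$
(A+\gamma)\mathbb Eb(T')\le\mathbb E(S_{T'}-r)_+\le A\,\mathbb Eb(T')+e^{-w}.
$$
Thus $\mathbb Eb(T')\le b_0:=e^{-w}/\gamma$. In particular, an item inspected at an early node has price at most $b_0$.

Let $T_0$ be the selection stopped when its sum first reaches $1+\gamma$. Divide its run into consecutive segments, each completed as soon as its cost reaches $2b_0$. A segment costs at most $3b_0$. By Markov's inequality, each segment is completed with conditional probability at most $1/2$.

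Now also stop after $t$ completed segments. The resulting selection has budget $3tb_0$ and differs from $T_0$ with probability at most $2^{-t}$. Take $t=\lceil2w\rceil\le3w$ and $n=\lceil32w/\gamma^2\rceil\le33w/\gamma^2$. Lemma 2 gives
$$
\begin{aligned}
\mathbb P(S_{T_0}\ge1+\gamma)&\le2^{-t}+48n^3t\,e^{-w}\gamma^{-2}+4e^{-w}\\
&\le(5+144\cdot33^3)\,w^4\gamma^{-8}e^{-w}\le e^{16}w^4\gamma^{-8}e^{-w}.
\end{aligned}
$$

If the sum never reaches $1+\gamma$, the reward is zero. When it first does, it is below $2+\gamma$, so the continuation is worth at most $U(A,r-1)$. Multiplying the two bounds proves the lemma. ∎

### EC.2.5 Proof of Proposition 3

Set $A_0=A_1=A$, $r_0=730$ and $r_1=731$. For $i\ge1$, set
$$
A_{i+1}=A_i+2^{-i},\qquad r_{i+1}=r_i+1+2^{-i}.
$$
Then $A_i\le A+1$ and $r_i\le731+i$. It suffices to prove
$$
U(A_i,r_i)\le e^{-w_i},\qquad w_i=(\varphi^i+30(i+3))\ln A.
$$
Lemma 1 gives $U(A,730)\le(A-1)^{-244}\le A^{-122}$, which covers $i=0$ and $i=1$.

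For the inductive step, let $i\ge1$. By monotonicity, $U(A_i,r_i-1)\le e^{-w_{i-1}}$. Lemma 3 with $\gamma=2^{-i}$ gives
$$
U(A_{i+1},r_{i+1})\le\exp\{16+8i\ln2+4\ln w_i-w_i-w_{i-1}\}.
$$
Since $w_i\le91\cdot2^i\ln A$ and $\ln A\ge1$,
$$
16+8i\ln2+4\ln w_i\le35+9i+4\ln\ln A\le30(i+1)\ln A .
$$
The right side equals $w_i+w_{i-1}-w_{i+1}$, because $\varphi^{i+1}=\varphi^i+\varphi^{i-1}$. This completes the induction. ∎

### EC.2.6 Proof of Proposition 4

*Step 1: constants and exceptional items.* Fix $\beta\in[3/2,2)$ and put $\rho=2(\beta-1)/\beta<1$. Choose $\zeta\in(0,1/2]$ with
$$
\frac{1-\zeta}{1+\zeta}-\rho(1+\zeta)\ge2\zeta.\tag{EC.7}
$$
Fix $y\ge2$ and put $\chi=9/(\zeta y)$. Choose $w_0\ge2e^y+\chi$ such that $4w^2\le\zeta e^{\zeta w}$ for all $w\ge w_0$. Assume $\ell>w_0$, and define
$$
g_w(x)=\exp\Bigl(\frac{\rho wx}{1+x}\Bigr)-1 .
$$

Let $L=\{k:\mathbb EX_k>2b\}$, so that $\mathbb ES_L\le2$ by Lemma 1. For $1\le j\le\lceil\ell\rceil$, let $H_j$ consist of the $j$ items of $L$ with the largest values of $\mathbb P(X_k\ge(1+\zeta)/j)$. If $L$ has fewer than $j$ items, take all of them. Put $H=\bigcup_jH_j$ and $Q=L\setminus H$.

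*Step 2: cheap subsets of $Q$.* We claim that, if $w\in[w_0,\ell]$, $B\subseteq Q$ and $b(B)\le w^2e^{-w}+b$, then
$$
\sum_{k\in B}\mathbb Eg_{(1+\zeta)w}(X_k)\le w\,(e^y\,\mathbb ES_B+\chi).\tag{EC.8}
$$
We may assume $B\ne\varnothing$. Put $t(x)=\sum_{k\in B}\mathbb P(X_k\ge x)$. Fix $x\in[y/w,1]$, and let $j=\lceil(1+\zeta)/x\rceil\le\lceil\ell\rceil$. Write $p_k=\mathbb P(X_k\ge(1+\zeta)/j)$ and $\bar t=\sum_{k\in B}p_k$. Then $t(x)\le\bar t$, and $\bar t/j\le2$ by Markov's inequality.

List $H_j\cup B$ in decreasing order of $p_k$, with the $j$ items of $H_j$ first. Deal the list cyclically into $j$ piles. Each item in one round of dealing has $p_k$ at least as large as every item in the next round. So each pile has total $p_k$ at least $\bar t/j$.

A pile therefore contains a value of at least $(1+\zeta)/j$ with probability at least $1-e^{-\bar t/j}\ge\bar t/(3j)$. If every pile does, the total value is at least $1+\zeta$. Hence
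$$
\zeta\Bigl(\frac{\bar t}{3j}\Bigr)^j\le f(H_j\cup B)\le b(B)+jb\le4w^2e^{-w}\le\zeta e^{-(1-\zeta)w}.
$$
Here we used $b\le e^{-w}$ and $jb\le2\ell e^{-\ell}\le2we^{-w}$. Since $j\le(1+\zeta)(1+x)/x\le3/x$, we obtain
$$
t(x)\le\frac9x\exp\Bigl(-\frac{1-\zeta}{1+\zeta}\cdot\frac{wx}{1+x}\Bigr).
$$

The left side of (EC.8) equals $\int_0^1g'_{(1+\zeta)w}(x)\,t(x)\,dx$, and
$$
g'_{(1+\zeta)w}(x)\le w\exp\Bigl(\frac{\rho(1+\zeta)wx}{1+x}\Bigr).
$$
The interval $[0,y/w]$ contributes at most $we^y\,\mathbb ES_B$. On $[y/w,1]$, (EC.7) bounds the integrand by $(9w^2/y)e^{-\zeta wx}$, whose integral is at most $\chi w$. This proves (EC.8).

*Step 3: an allowance for each item.* Put $u_1=\log_\beta\ell$. Let $\Phi(u)=\beta^u$ for $u\le u_1$, and $\Phi(u)=\ell+\ell(u-u_1)/4$ for $u>u_1$. Set $\psi=e^{-\Phi}$. With $w=\min\{\beta^u,\ell\}$, we have $\Phi(u)\ge w$ and
$$
\frac{wx}4\le\Phi(u)-\Phi(u-x)\le w(1-\beta^{-x})\le\frac{\rho wx}{1+x}\qquad(0\le x\le1).\tag{EC.9}
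$$
The first two inequalities hold because $1-\beta^{-x}$ has derivative at least $(\ln\beta)/\beta>1/4$ on $[0,1]$. The last follows from $\beta^x\le1+(\beta-1)x$ and $(1+x)/(1+(\beta-1)x)\le2/\beta$.

For $k\in Q$, let the *allowance* $\alpha_k$ be the least $\alpha\in[0,1]$ such that
$$
\mathbb E\psi(u-X_k)\le\psi(u-\alpha)+b\quad\text{for all real }u.\tag{EC.10}
$$
It exists because the condition is closed and holds at $\alpha=1$.

If $\alpha_k>0$, then (EC.10) fails for $\alpha_k/2$ at some point $u_k$. Put $w_k=\min\{\beta^{u_k},\ell\}$. Dividing by $\psi(u_k)$ and using (EC.9) gives
$$
\mathbb Eg_{w_k}(X_k)\ge w_k\alpha_k/8+be^{w_k}.\tag{EC.11}
$$
If $w_k\le w_0$, then $g_{w_k}(x)\le w_ke^{w_0}x$, so $\alpha_k\le8e^{w_0}\mathbb EX_k$.

Group the other items with $\alpha_k>0$ by the condition $w_k\in(w,(1+\zeta)w]$, where $w=w_0(1+\zeta)^i<\ell$ and $i\ge0$. There are at most $1+\ln\ell/\ln(1+\zeta)$ groups. Suppose that a subset $B$ of a group has $b(B)\le w^2e^{-w}+b$. Then (EC.8) and (EC.11) give
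$$
\frac w8\sum_{k\in B}\alpha_k+b(B)e^w\le w(e^y\,\mathbb ES_B+\chi)\le w^2 .
$$
So in fact $b(B)\le w^2e^{-w}$, and the supposition still holds after one more item is added. By induction from the empty set, the display holds for the whole group. Summing over all items yields
$$
\sum_{k\in Q}\alpha_k\le16e^{w_0}+8\chi\Bigl(1+\frac{\ln\ell}{\ln(1+\zeta)}\Bigr).\tag{EC.12}
$$

*Step 4: the selection.* Put $r=u_1+\sum_{k\in Q}\alpha_k$. During the selection, let $R$ equal $r$, minus the value collected in $Q$, minus the allowances of the uninspected items of $Q$. Initially $\psi(R)=e^{-\ell}$.

Inspecting $k\in Q$ changes $R$ to $R+\alpha_k-X_k$. By (EC.10), this raises $\psi(R)$ by at most $b$ in conditional expectation. If $S_{T\cap Q}\ge r$, then at the end $R\le0$ and $\psi(R)\ge1/e$. Hence
$$
\mathbb P(S_{T\cap Q}\ge r)\le e\,\bigl(e^{-\ell}+\mathbb Eb(T)\bigr).
$$
When the value collected in $Q$ first reaches $r$, it is below $r+1$, and the uninspected items of $Q$ have total mean at most $2$. So $\mathbb E(S_{T\cap Q}-r-1)_+$ is at most twice this probability.

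Lemma 1 gives $\mathbb ES_{T\setminus L}\le2\mathbb Eb(T)$. For large $\ell$, it also gives $\mathbb E(S_H-4)_+\le(\lceil\ell\rceil^2b)^2\le e^{-\ell}$. Adding the three parts,
$$
\mathbb E(S_T-r-5)_+\le(2+2e)\,\mathbb Eb(T)+(1+2e)e^{-\ell}\le8\,\mathbb Eb(T)+7e^{-\ell}.
$$

Finally, choose $\beta$ close to $2$, then $\zeta$, and then $y$ so large that $\chi/\ln(1+\zeta)$ is small. By (EC.12), $r+5\le(1+\varepsilon)\log_2\ell$ for all large $\ell$. ∎

## EC.3 Proofs of the Results in Section 4

### EC.3.1 The candidate laws in the constructions

Let $\tau_k\in[0,1/4]$ with $\tau_1>0$. Under both candidate laws, the pairs $(G_k,Y_k)$ are independent, $G_k$ is Bernoulli$(\tau_k)$, and $Y_k$ is binary with the following conditional means.

| Configuration | $G_k=0$, both laws | $G_k=1$, law $\nu$ | $G_k=1$, law $\nu'$ |
|---|---|---|---|
| $k=1$ | $1/2$ | $2/3$ | $1/3$ |
| $k=2$ | $1/2$ | $1/3$ | $2/3$ |
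| $k>2$ | $1/10$ | $1/3$ | $2/3$ |

Configuration 1 is uniquely best under $\nu$, and configuration 2 under $\nu'$. Assumptions 1 and 2 hold. With $h=\frac13\ln2$, a plan has information $h\,\mathbb E[V\sum_{k\in T}G_k]$.

**Lemma EC.1.** *Suppose that (2) holds. Suppose also that, with probability $P>0$, a plan finds at least $m$ hits and obtains the reference. If $\mathbb Ec(T)\le P/m$ and $\mathbb EV\le P+P/m$ for this plan, then the gain is at least $m-2$.*

*Proof.* For integers $x\ge0$, we have $(x-1)_+\le\binom x2$. So (2) gives $\mathbb E(\sum_{k\in B}G_k-1)_+\le c(B)$. Every bundle plan therefore has information at most $h(\mathbb EV+c(B))$, and $C^\star_{\rm bun}\ge1/h$.

The given plan has information at least $mhP$ and cost at most $(1+2/m)P$. Hence the gain is at least $m/(1+2/m)\ge m-2$. ∎

For each cascade we take $p=P/m$, where $P$ is the probability that it reaches its purchase step. This ensures the condition on $\mathbb EV$. To reach a prescribed $K$, we append configurations with $\tau_k=0$ and price $c_1$, which preserves (2).

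### EC.3.2 Proof of Theorem 2

Write $\lambda=\lambda(\Lambda)$. As $\Lambda\to\infty$, we have $\ln\lambda\sim\ln\ln\ln\Lambda$, so
$$
\varphi^\lambda\ln\lambda=(1+o(1))\ln\Lambda.\tag{EC.13}
$$

*Lower bound.* Use (3). Condition (2) holds because
$$
\tau_k\sum_{j>k}\tau_j\le m\,s^{\mathsf F_k+\mathsf F_{k+1}}=c_k .
$$
Since $\mathsf F_1+\dots+\mathsf F_k=\mathsf F_{k+2}-1$, the cascade succeeds with probability $P=s^{\mathsf F_{m+2}-1}$. It reaches configuration $k$ with probability $P/(\tau_1\cdots\tau_k)=Ps^{1-\mathsf F_{k+2}}$. Hence $\mathbb Ec(T)=m^2sP=P/m$, and the gain is at least $m-2$ by Lemma EC.1.

The screening ratio is at most
$$
1/p=m/P\le m^{3\mathsf F_{m+2}}\le m^{3\varphi^{m+1}}.
$$
Take $m=\min\{K,\lfloor\lambda\rfloor-5\}$. Since $3\varphi^{-4}<1$, (EC.13) shows that this ratio is at most $\Lambda$ for large $\Lambda$. Thus $\Gamma(K,\Lambda)\ge\min\{K,\lambda\}-8$.

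*Upper bound.* Take an instance with $\sigma\ge1/\Lambda$. Since $S_T\le K$, Proposition 2 with $r=K$ and $A=M=0$ bounds the gain by $K+4$.

Next put $i=\lceil\lambda\rceil+1$. For large $\Lambda$, we have $\lambda/4\ge3$, and (EC.13) gives $\varphi^i\ln(\lambda/4)\ge\ln\Lambda$. By Proposition 3,
$$
U(\lambda/4+1,\,731+i)\le1/\Lambda\le\sigma .
$$
Proposition 2 with $M=1$ then bounds the gain by $\max\{\lambda/2+3,\ 732+i\}+4\le\lambda+738$. ∎

### EC.3.3 Proof of Theorem 3

Put $N=\min\{K,\Lambda\}$.

*Lower bound.* Use (4). Each $n_i$ is an integer because $1/s$ is an integer. For $k$ in group $i$,
$$
\tau_k\sum_{j>k}\tau_j\le(t_i/n_i)\cdot2t_i=c_k,
$$
so (2) holds. Group $i$ contains a hit with probability $v_i\ge1-e^{-t_i}\ge t_i(1-t_i)$. Hence
$$
v_1\cdots v_i\ge\tfrac12\,t_1\cdots t_i=\frac{t_i^2}{2s}.
$$
The cascade succeeds with probability $P=v_1\cdots v_m$. It reaches group $i$ with probability $P/(v_1\cdots v_i)$ and pays $2t_i^2$ there. So $\mathbb Ec(T)\le4msP=P/m$, and the gain is at least $m-2$ by Lemma EC.1.

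Both $\sum_in_i$ and the screening ratio are at most $t_m^{-2}=(4m^2)^{2^m}$. The largest $m$ for which this is at most $N$ is $(1-o(1))\log_2\ln N$.

*Upper bound.* Fix $\varepsilon>0$ and an instance with equal prices and $\sigma\ge1/\Lambda$. Put $\ell=\ln(1/(2\sigma))$. The systems in Proposition 2 have common price $2c_1\le2\sigma=e^{-\ell}$.

If $2\sigma\le K^{-2}$, Lemma 1(a) gives $\mathbb E(S_T-4)_+\le(2K\sigma)^2\le2\sigma$. The gain is then at most $10$.

Otherwise $\ell\le\min\{2\ln K,\ln\Lambda\}\le2\ln N$. If $\ell\ge\ell_0$, Propositions 2 and 4 bound the gain by $(1+\varepsilon)\log_2(2\ln N)+O(1)$. If $\ell<\ell_0$, the screening ratio is at most $2e^{\ell_0}$, and Theorem 2 bounds the gain by a constant that depends only on $\varepsilon$. Letting $N\to\infty$ and then $\varepsilon\downarrow0$ completes the proof. ∎
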